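# Conservative Offline Model-Based RL Is Equivalent to Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) must guard against errors in the learned model. Some algorithms do so with an oracle that bounds the model's error. Others, such as COMBO, aim for performance guarantees without estimating uncertainty. We prove that the two approaches are computationally equivalent. Consider any model class that can be fitted efficiently and has categorical, autoregressive or well-conditioned diagonal Gaussian outputs. Any efficient algorithm that guarantees safe policy improvement, or a non-vacuous lower bound on return, in two-step MDPs over this class yields an efficient oracle for the model's error along any given rollouts. Conversely, this oracle and a planner suffice to compete with every policy that the data cover, at any horizon.

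The second step is essential. We construct classes for which polynomially many convex fits, such as maximum likelihood, solve every one-step problem, while two-step problems require exponentially many. For linear models of $\ell_1$ norm $B$, we show under the bipartite planted clique conjecture that the second step raises the sample complexity of efficient algorithms from $\tilde O(B^2)$ to $B^{4\pm o(1)}$, although $\tilde O(B^2)$ samples still suffice statistically.

## 1 Introduction

Offline RL learns a policy from logged experience. Model-based methods fit a dynamics model to the log and optimize a policy in it. Since the optimizer will exploit the model wherever it is wrong, MOPO [26] and MOReL [16] penalize transitions with large error, and their analyses assume an oracle that bounds this error. Yu et al. [27] asked whether performance guarantees are possible without such an oracle. They argued that uncertainty estimation is unnecessary and proposed COMBO, which they analyze through two guarantees: a lower bound on the return of any policy, and safe improvement over the behavior policy.

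That analysis concerns tabular MDPs, where visit counts already provide an error oracle. For general model classes, Uehara and Sun [23] showed that maximizing the worst-case return over all plausible models competes with every covered policy. This settles the statistical question, but no efficient general method is known for their max–min problem. The remaining question is computational: *is there a model class for which offline RL is tractable and uncertainty quantification is not?*

Our main result, Theorem 1, says that there is none, under a mild condition on the model's outputs. The relevant oracle receives a sample of rollouts and returns a penalty that is small on the data and approximately dominates the model's error on those rollouts. Either of COMBO's two guarantees, even at horizon two, yields this oracle by a black-box reduction. The oracle in turn gives the full partial-coverage guarantee at every horizon. Thus, apart from planning, matching the behavior policy for two steps is as hard as competing with every covered policy.

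The reason is that an MDP can query its dynamics twice at the same input and multiply the two prediction errors. The expected product is the squared model error, so errors of opposite sign cannot cancel. A safe policy must then locate the errors individually.

A one-step problem cannot form this product, and we show that it can be much easier. The gap is exponential for algorithms that access the model class through convex fitting problems (Theorem 2). It is quadratic for $\ell_1$-bounded linear models under a standard hardness conjecture (Theorem 3). The thesis of [27] is therefore correct for contextual bandits and fails from horizon two onward.

## 2 Preliminaries

**Models and MDPs.** A *model* $T$ maps each input $x\in\mathcal X$ to a distribution over outcomes $y$. The true model lies in a known class $\mathcal T$. An *MDP over $\mathcal T$* has a horizon $H$, a finite action set $\mathcal A$ and an unknown initial distribution $\mu_0$. Taking action $a$ in state $s$ produces an outcome $y\sim T(\phi(s,a))$ and a reward $r(s,a,y)\in[-1,1]$. The next state is a possibly random function of $(s,a,y)$. The map $\phi$, the reward and this update rule are known.

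The usual setting has $\phi(s,a)=(s,a)$, with $y$ consisting of the reward and next state. To allow steps that do not involve $T$, we include a dummy input $\bot$ whose outcome distribution is known and shared by all models.

**Offline data.** The dataset consists of independent episodes, including their outcomes, from an unknown Markov behavior policy $\pi_\beta$. Let $J(\pi)$ be the expected return of $\pi$, and let $d^\pi$ be the law of $(s,a)$ at a uniformly random step. The coverage coefficient is $C^\pi=\sup d^\pi/d^{\pi_\beta}\ge1$. We write $d$ for the law of the input at a random step of a logged episode.

Replacing $T$ by a fitted model $\hat T$ gives an MDP $\hat M$. We write $\rho^\pi$ for the law of the input at a random step of $\pi$ in $\hat M$. Rollouts start from the initial states of fresh logged episodes. The *model error* is
$$e(x)=\mathrm{TV}\big(T(x),\hat T(x)\big).$$

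**Guarantees.** Each of the following must hold with probability $1-\delta$, for every MDP over $\mathcal T$ and every behavior policy.

- A *safe learner* returns $\hat\pi$ with $J(\hat\pi)\ge J(\pi_\beta)-\zeta$.
- A *conservative evaluator*, given $\pi$, returns a number $\underline J\le J(\pi)$. If $\pi=\pi_\beta$, it also satisfies $\underline J\ge J(\pi)-\zeta$.
- A *competitive learner* returns $\hat\pi$ with $J(\hat\pi)\ge J(\pi)-C^\pi\zeta$ for all $\pi$.

The first two are sample-complexity versions of the guarantees in [27, Section 4]. The third is the standard goal under partial coverage.

**Computation.** *Efficient* means polynomial in $H$, $|\mathcal A|$, the inverse accuracy, $1/\delta$, and a size parameter of the class that also bounds encoding lengths. Known maps are accessed as subroutines, and real arithmetic is treated as exact. Models and policies are represented by samplers. A function $u:\mathcal X\to[0,1]$ is represented by a sampler for a bit with mean $u(x)$.

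A *planner* for the MDP at hand receives a model, a bounded reward function and an accuracy. It returns a policy that maximizes expected reward plus action entropy in $\hat M$, up to that accuracy. Soft actor-critic plays this role in MOPO and COMBO.

**Assumption 1.**

(i) *Fitting.* An efficient routine, given samples $x\sim d$, $y\sim T(x)$ for any $d$ and any $T\in\mathcal T$, returns $\hat T$ with $\mathbb E_d\,e\le\alpha$ with probability $1-\delta$.

(ii) *Testable outputs.* There are an efficiently generated random function $\psi$ from outcomes to $[-1,1]$ and a polynomially bounded $\kappa\ge1$ such that all outcome distributions $p,p'$ of true or fitted models satisfy
$$\mathrm{TV}(p,p')^2\le\tfrac\kappa4\,\mathbb E_\psi(\mathbb E_p\psi-\mathbb E_{p'}\psi)^2 .$$

Part (i) is the premise of model-based RL. Part (ii) concerns only the output distribution and leaves the dependence on $x$ unrestricted.

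- For a finite alphabet, random signs give $\kappa$ equal to the alphabet size. An autoregressive model is treated as a next-token model, with one token per step.
- For diagonal Gaussians with means in $[-b,b]$ and standard deviations in $[1/b,b]$, take $\cos(y_j/b)$ or $\sin(y_j/b)$ at a random coordinate $j$. That coordinate's mean and variance are $\mathrm{poly}(b)$-Lipschitz functions of $\mathbb E\exp(iy_j/b)$. Hence $\kappa$ is polynomial in $b$ and the dimension.

**Error oracles.** A function $u:\mathcal X\to[0,1]$ is an *$\varepsilon$-penalty* for distributions $(d,\rho)$ if
$$\mathbb E_\rho\,(e-u)_+\le\varepsilon\qquad\text{and}\qquad\mathbb E_d\,u\le\varepsilon. \tag{1}$$
An *efficient error oracle* receives $\hat T$, labeled samples from an arbitrary $d$, and unlabeled samples from an arbitrary $\rho$. Whenever $\mathbb E_d\,e$ is below an inverse-polynomial tolerance $\alpha(\varepsilon,\delta)$, it returns an $\varepsilon$-penalty with probability $1-\delta$.

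In (1), an underestimate at one input cannot be offset by an overestimate at another. MOPO assumes more, namely $u\ge e$ everywhere. That is too much to ask even of simple classes. If $T$ may differ from $\hat T$ at one unknown input among $N$ equally likely ones, an everywhere-valid oracle with $o(N)$ samples must penalize almost all of them.

Since $(e-u)_+\le(1-u)e$, the first condition in (1) follows from $\mathbb E_\rho[(1-u)e]\le\varepsilon$, and hence from $\mathbb E_\rho[(1-u)e^2]\le\varepsilon^2$.

## 3 Converting Between Conservatism and Uncertainty

We use one construction for each direction of the equivalence.

**From a policy to a penalty.** Fix $\hat T$, distributions $d,\rho$, and numbers $f,\eta\in[0,1]$. The *test MDP* $M(d,\rho,f,\eta)$ has horizon two. Its initial state is an input $x$ drawn from $fd+(1-f)\rho$, the same interpolation of data and rollouts on which COMBO trains. There are two actions.

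- **Stop** uses the dummy input and enters an absorbing state. All rewards are zero.
- **Go** draws $y_1\sim T(x)$ and pays zero. The update rule draws $\psi$ and independent $\hat y_1,\hat y_2\sim\hat T(x)$, and moves to $(x,\psi,y_1,\hat y_1,\hat y_2)$. There, either action draws $y_2\sim T(x)$, enters the absorbing state, and pays
$$\tfrac12(\eta-z_1z_2),\qquad z_i=\tfrac12\big(\psi(y_i)-\psi(\hat y_i)\big).$$

Given $(x,\psi)$, the variables $z_1,z_2$ are independent and have the same mean. Therefore
$$\Delta(x):=\mathbb E[z_1z_2\mid x]=\tfrac14\mathbb E_\psi\big(\mathbb E_{T(x)}\psi-\mathbb E_{\hat T(x)}\psi\big)^2\in\big[e(x)^2/\kappa,\ e(x)^2\big]. \tag{2}$$
A policy that stops at $x$ with probability $u(x)$ has return
$$J=\tfrac12\,\mathbb E_{fd+(1-f)\rho}\big[(1-u)(\eta-\Delta)\big]. \tag{3}$$

The behavior policy goes with the conditional probability, given $x$, that $x$ came from $d$. It acts uniformly afterwards. We need not compute this probability to simulate its episodes. With probability $f$ we draw $x\sim d$, go, and sample $y_1,y_2$ from $\hat T$. Otherwise we draw $x\sim\rho$ and stop. We run a safe learner on these episodes and use its stopping probability as the penalty.

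**From penalties to a policy.** A penalty is valid only on the rollouts for which it was computed, and a planner may exploit it elsewhere. Algorithm 1 therefore requests a new penalty for each policy and plans against all penalties obtained so far.

> **Algorithm 1: Policy optimization with refreshed penalties**
>
> **Require:** dataset, error oracle, planner, accuracy $\varepsilon$. Set $K=\lceil H\log|\mathcal A|/(2\varepsilon^2)\rceil$ and $\nu=\varepsilon/H^2$.
>
> 1. Fit $\hat T$ so that $\mathbb E_d\,e$ is below both $\varepsilon/H$ and the oracle's tolerance.
> 2. For $t=1,\dots,K$:
>    - Obtain $\pi_t$ from the planner, with accuracy $\varepsilon^2$ and reward $\nu\sum_{i<t}(r-2H\,u_i\circ\phi)$.
>    - Using fresh samples, obtain an $\varepsilon$-penalty $u_t$ for $(d,\rho^{\pi_t})$.
> 3. Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_K$.

## 4 Theoretical Analysis

We first show that weak offline guarantees produce an error oracle, and then that the oracle produces strong guarantees. Assumption 1 is in force throughout. Proofs are in Appendix A.

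### 4.1 Conservative Guarantees Yield an Error Oracle

**Proposition 4.1.** One call to an efficient safe learner for $H=|\mathcal A|=2$ implements an efficient error oracle.

A conservative evaluator returns a single number, which need only bound the return averaged over the initial distribution. Yu et al. [27] emphasize that this is weaker than a bound at every state. Nevertheless, repeated calls locate the errors.

**Proposition 4.2.** Polynomially many calls to an efficient conservative evaluator for $H=|\mathcal A|=2$ implement an efficient error oracle.

One might attribute these results to the difficulty of learning the behavior policy. The next proposition removes that difficulty.

**Proposition 4.3.** Suppose an efficient learner, which may call a planner, is competitive whenever the behavior policy is uniformly random. One call to it, with two actions and logarithmic horizon, implements an efficient error oracle that needs no planner.

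### 4.2 An Error Oracle Yields Policy Improvement Guarantees

Let $F_u(\pi)$ be the return of $\pi$ in $\hat M$ under the reward $r-2H\,u\circ\phi$.

**Proposition 4.4.** Suppose $\mathbb E_d\,e\le\varepsilon/H$. If $u$ is an $\varepsilon$-penalty for $(d,\rho^\pi)$, then
$$J(\pi)-6H^2C^\pi\varepsilon\ \le\ F_u(\pi)\ \le\ J(\pi)+2H^2\varepsilon. \tag{4}$$
If all oracle calls in Algorithm 1 succeed, then $J(\hat\pi)\ge J(\pi)-16H^2C^\pi\varepsilon$ for every $\pi$.

Together these propositions give the main result.

**Theorem 1.** For every model class satisfying Assumption 1, the following are equivalent under polynomial-time black-box reductions.

(a) There is an efficient error oracle.

(b) There is an efficient safe learner for $H=|\mathcal A|=2$.

(c) There is an efficient conservative evaluator for $H=|\mathcal A|=2$.

(d) There is an efficient competitive learner for all horizons, which may call a planner.

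(e) Statement (d) holds for data from the uniformly random policy.

(f) There is an efficient evaluator for all horizons with $J(\pi)-C^\pi\zeta\le\underline J\le J(\pi)$.

The theorem places no restriction on how a learner works. It may train critics, density ratios or adversarial models. If it is efficient and safe on two-step MDPs, an error oracle can be extracted from it.

## 5 The Cost of the Second Step

We now address two questions. (1) Can an error oracle be much harder than fitting models and solving one-step problems? (2) Does a gap occur for a standard model class? Proofs are in Appendix B.

In this section outcomes are $\pm1$ and $\psi(y)=y$. We identify a model with its mean function $g$, with $g(\bot)=0$. A class $\mathcal G$ of real functions has *complexity* $k\ge1$ if
$$\mathbb E_\sigma\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_ig(x_i)\Big|\le\sqrt{k/n}$$
for all $n$ and $x_1,\dots,x_n$, where the $\sigma_i$ are random signs. The true mean belongs to $\mathcal G$ and lies in $[-1,1]$ on every reachable input. Functions are clipped to $[-1,1]$ when used as models. Here "poly" denotes a polynomial in $H,|\mathcal A|,1/\zeta,1/\delta$ only.

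A *convex fit* returns some minimizer over $\mathcal G$ of a given convex function of the predictions $(g(x_1),\dots,g(x_m))$ that is finite on $(-1,1)^m$. This includes maximum likelihood on real, synthetic or bootstrapped data. It also includes adversarial updates that linearize the return in the model's predictions.

**Proposition 5.1.** Let $\mathcal G$ have complexity $k$.

(i) With unlimited computation, $k\cdot\mathrm{poly}$ episodes suffice for competitive learning at any horizon.

(ii) If $\mathcal G$ is convex and $H=1$, an efficient learner is competitive with $k\cdot\mathrm{poly}$ episodes and $\mathrm{poly}$ convex fits.

### 5.1 An Exponential Separation

**Theorem 2.** For every integer $k\ge1$ there is a family of convex classes on $k$-bit inputs, each of complexity $k$, with the following property. Suppose a learner accesses the class only through convex fits, and uses at most $2^k/8$ episodes and $\exp(k/2)/16$ fits. Then, for some class in the family, some exact fitting routine and some two-step MDP over that class,
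$$\mathbb E\big[J(\pi_\beta)-J(\hat\pi)\big]\ge1/256 .$$

The bound is unconditional and allows unlimited computation between fits. By Proposition 5.1, these classes are statistically easy at every horizon and easy for convex fitting at horizon one. In particular, no black-box reduction can replace $H=2$ by $H=1$ in Theorem 1(b).

### 5.2 A Tight Separation for Linear Models

Let $\mathcal G=\{x\mapsto\langle w,x\rangle:\|w\|_1\le B\}$ on $\{\pm1\}^D$, with $B\ge1$. We use the following conjecture [5, Conjecture 2.3].

**Bipartite planted clique conjecture.** Let $N$ and $D$ be polynomially related. No polynomial-time test distinguishes, with error probabilities tending to zero, a uniformly random $N\times D$ binary matrix from one with a randomly placed all-ones block of $o(\sqrt N)$ rows and $o(\sqrt D)$ columns.

**Theorem 3.** For this class, competitive learning is possible with the following numbers of episodes, up to a factor $\log(2D)\cdot\mathrm{poly}$.

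| | Unlimited computation | Polynomial time |
|---|---|---|
| $H=1$ | $B^2$ | $B^2$ |
| $H=2$ | $B^2$ | $B^4$ |

Under the conjecture, for every constant $c>0$, no polynomial-time safe learner for $H=2$ uses only $B^{4-c}\,\mathrm{poly}(\log D,1/\zeta,1/\delta)$ episodes.

## 6 Related Work

**Model-based offline RL.** MOPO [26], MOReL [16] and pessimistic value iteration [14] rely on pointwise error bounds. COMBO [27] replaces them with a conservative critic. CPPO [23], RAMBO [20] and ARMOR [4] optimize against adversarial models. The last three give statistical guarantees for solutions of a max–min problem, without a general efficient method for solving it. Theorem 1 identifies what any efficient substitute must be able to compute.

**Model-free offline RL.** Xie et al. [25] and Zanette et al. [28] combine mirror descent with pessimism at the initial state. Proposition 5.1(ii) is a one-step version of their argument. Algorithm 1 uses the related no-regret view of MDPs with changing rewards [10]. Wang et al. [24] give oracle-efficient pessimism for contextual bandits. Tran et al. [22] show that pointwise bonuses can fail in sparse linear MDPs where a pessimistic actor-critic succeeds. This is consistent with our results, since our penalties depend on the rollouts.

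**Computational reductions for RL.** Golowich et al. [13] separate online exploration from regression, and record that offline RL with all-policy coverage reduces to regression. Rohatgi and Foster [21] identify a necessary and sufficient oracle for online exploration in block MDPs. We follow their method of simulating an MDP from supervised data. To our knowledge, no such characterization was known for offline RL under partial coverage.

**Learning with abstention.** Our oracle is an analogue, for stochastic models, of PQ learning [12], whose complexity for Boolean concepts was characterized in [15]. Goel et al. [11] study a sequential version for imitation learning. Klivans et al. [17] show that, for Boolean concepts, rejecting a whole test distribution is as hard as rejecting individual points. The proof of Proposition 4.2 follows their plan of a hybrid argument followed by boosting, with a logistic potential in place of their branching programs. The link to offline RL comes from the test MDP, whose reward uses double sampling [1].

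## 7 Conclusion

Safe improvement, conservative evaluation and learning under partial coverage are all equivalent, apart from planning, to bounding model error on rollouts. The equivalence starts at horizon two, and the second step can be exponentially costly.

The results have limits. They assume a realizable class, and they concern algorithms that work on all MDPs over that class, so a method tailored to one environment may escape them. The reductions lose polynomial factors. The exponential separation holds in an oracle model, and obtaining one for an explicit class under a standard assumption remains open.

## References

[1] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[2] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR, 2002.

[3] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

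[4] M. Bhardwaj, T. Xie, B. Boots, N. Jiang, and C.-A. Cheng. Adversarial model for offline reinforcement learning. NeurIPS, 2023.

[5] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.

[6] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[7] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Approximation of diameters: Randomization doesn't help. FOCS, 1998.

[8] A. d'Aspremont, L. El Ghaoui, M. Jordan, and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. SIAM Review, 2007.

[9] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincaré, 1987.

[10] E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.

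[11] S. Goel, J. Pei, and J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.

[12] S. Goldwasser, A. Kalai, Y. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[13] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

[14] Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.

[15] A. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. ALT, 2021.

[16] R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. NeurIPS, 2020.

[17] A. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. COLT, 2026.

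[18] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.

[19] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.

[20] M. Rigter, B. Lacerda, and N. Hawes. RAMBO-RL: Robust adversarial model-based offline reinforcement learning. NeurIPS, 2022.

[21] D. Rohatgi and D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

[22] N. P. Tran, A. Nika, G. Radanovic, L. Tran-Thanh, and D. Mandal. Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.

[23] M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.

[24] L. Wang, A. Krishnamurthy, and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. AISTATS, 2024.

[25] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

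[26] T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. NeurIPS, 2020.

[27] T. Yu, A. Kumar, R. Rafailov, A. Rajeswaran, S. Levine, and C. Finn. COMBO: Conservative offline model-based policy optimization. NeurIPS, 2021.

[28] A. Zanette, M. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.

[29] B. Ziebart, J. A. Bagnell, and A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

## A Proofs from Section 4

### A.1 Two Useful Lemmas

**Lemma A.1.** The laws of an episode of $\pi$ under $T$ and under $\hat T$ are within total variation
$$H\min\{\mathbb E_{d^\pi}[e\circ\phi],\ \mathbb E_{\rho^\pi}e\}.$$
In particular, $n$ simulated episodes of $M(d,\rho,f,\eta)$ are within $2n\,\mathbb E_d\,e$ of real ones.

*Proof.* Run both episodes with shared randomness and couple their outcomes maximally. If they agree before step $h$, they separate at that step with conditional probability $e(x_h)$. The probability of first separating at step $h$ is thus at most $\mathbb E\,e(x_h)$ under either law. Sum over $h$. In the test MDP, only inputs drawn from $d$ are ever queried, twice each. ∎

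The identity in the next lemma is standard in maximum-entropy RL [29].

**Lemma A.2.** For a bounded reward $\tilde r$, let
$$G(\pi)=\mathbb E^\pi_{\hat M}\sum_h\big[\tilde r_h-\log\pi(a_h\mid\text{history})\big].$$
There is a Markov maximizer $\pi^\circ$ of $G$ such that, for all $\pi$,
$$G(\pi^\circ)-G(\pi)=\mathrm{KL}\big(\hat P^\pi\,\|\,\hat P^{\pi^\circ}\big), \tag{5}$$
where $\hat P^\pi$ is the episode law in $\hat M$. Moreover, a planner can be implemented efficiently when $H=2$, and also in the corridor MDP of Section A.4.

*Proof.* Put $V_{H+1}=0$, and define
$$Q_h(s,a)=\mathbb E[\tilde r+V_{h+1}(s')\mid s,a],\qquad V_h(s)=\log\sum_a\exp Q_h(s,a),\qquad \pi_h^\circ=\exp(Q_h-V_h).$$
Telescoping gives $\mathrm{KL}(\hat P^\pi\|\hat P^{\pi^\circ})=\mathbb E_{\mu_0}V_1-G(\pi)$, which proves (5).

In the two stated cases, computing $Q_h(s,\cdot)$ involves at most two nested expectations of bounded variables, together with backward induction along deterministic moves. Log-sum-exp is 1-Lipschitz in the supremum norm. Hence polynomially many simulations give an estimate with $\mathbb E\|\hat Q_h(s,\cdot)-Q_h(s,\cdot)\|_\infty\le\tau/(2H)$.

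At each visit, sample the action from the softmax of a fresh estimate. The KL divergence between two softmax distributions is at most twice the supremum distance between their arguments. By convexity, each step contributes at most $\tau/H$ to (5), so this policy has accuracy $\tau$. ∎

### A.2 Proof of Proposition 4.1

Write $\lambda=1-f\le1/2$. Suppose a policy with stopping probability $u$ has return at least $J(\pi_\beta)-\zeta$ in $M(d,\rho,f,\eta)$. By (3),
$$2J(\pi_\beta)=f(\eta-\mathbb E_d\Delta),\qquad 2J\le f\eta(1-\mathbb E_du)+\lambda\eta-\lambda\,\mathbb E_\rho[(1-u)\Delta].$$
Consequently,
$$f\eta\,\mathbb E_du+\lambda\,\mathbb E_\rho[(1-u)\Delta]\le\lambda\eta+\mathbb E_d\Delta+2\zeta.$$
If $\zeta$ and $\mathbb E_d\Delta$ are both at most $\lambda\eta/3$, this gives
$$\mathbb E_du\le4\lambda,\qquad\mathbb E_\rho[(1-u)\Delta]\le2\eta. \tag{6}$$

Take $\lambda=\varepsilon/4$, $\eta=\varepsilon^2/(2\kappa)$ and $\zeta=\lambda\eta/3$. Let $n$ be the learner's sample size for accuracy $\zeta$ and failure probability $\delta/2$. It does not depend on $\hat T$, which enters only through a subroutine. Set the tolerance to $\alpha=\min\{\lambda\eta/3,\delta/(4n)\}$.

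If $\mathbb E_d\,e\le\alpha$, then $\mathbb E_d\Delta\le\alpha$ by (2). By Lemma A.1, running the learner on simulated episodes adds at most $\delta/2$ to its failure probability. So (6) holds with probability $1-\delta$. Using (2) again, $\mathbb E_du\le\varepsilon$ and $\mathbb E_\rho[(1-u)e^2]\le\varepsilon^2$. ∎

### A.3 Proof of Proposition 4.2

**Step 1: A two-sample test.** Let $\tau=\varepsilon^2/\kappa$. Let $m$ be the evaluator's sample size for accuracy $\tau/32$ and failure probability $1/8$.

Given $m$ samples from each of two distributions $d',\rho'$, simulate $m$ episodes of $M(d',\rho',1/2,0)$ and evaluate the uniform policy. Output 1 if $\underline J\le-\tau/8$, and 0 otherwise. By (3), the true return is $-(\mathbb E_{d'}\Delta+\mathbb E_{\rho'}\Delta)/8$.

Suppose $\mathbb E_{d'}e\le\alpha':=\min\{\tau/8,1/(16m)\}$, so that the simulation error is at most $1/8$.

- If $\mathbb E_{\rho'}e\ge\varepsilon$, then $\mathbb E_{\rho'}\Delta\ge\tau$. The output is 1 with probability at least $3/4$.
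- If $\rho'=d'$, the behavior policy is uniform. With probability at least $3/4$ we have $\underline J\ge-\alpha'/4-\tau/32>-\tau/8$, and the output is 0.

**Step 2: A weak discriminator.** Choose $i\in\{1,\dots,m\}$ uniformly. Let $h(x)$ be the test's output when its second sample consists of $i-1$ draws from $\rho'$, then $x$, then $m-i$ draws from $d'$. Fix all draws and coins, so that $h$ is a deterministic function.

If $\mathbb E_{d'}e\le\alpha'$ and $\mathbb E_{\rho'}e\ge\varepsilon$, telescoping over $i$ shows that $\mathbb E_{\rho'}h-\mathbb E_{d'}h$ has expectation at least $1/(2m)$. This gap is at most 1, so it is at least $1/(4m)$ with probability at least $1/(4m)$.

**Step 3: Boosting.** Put $\lambda=\varepsilon/2$ and $\gamma=\varepsilon^2/(16m)$. Maintain a score $v:\mathcal X\to\mathbb R$, initially zero, and let $u=1/(1+\exp(-v))$. Define
$$\Psi(v)=\mathbb E_d\log(1+\exp v)+\lambda\,\mathbb E_\rho\log(1+\exp(-v)),$$
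$$A(h)=\lambda\,\mathbb E_\rho[(1-u)h]-\mathbb E_d[uh].$$
The logistic loss has second derivative at most $1/4$. Thus, for $|h|\le1$,
$$\Psi(v+th)\le\Psi(v)-tA(h)+t^2/4. \tag{7}$$

We claim that if $u$ is not an $\varepsilon$-penalty, we can generate $h$ with $|A(h)|\ge\gamma$. Let $a=\mathbb E_du$ and $b=\lambda\mathbb E_\rho(1-u)$. If $|a-b|\ge\gamma$, take $h\equiv1$.

Otherwise $a<\lambda+\gamma\le\varepsilon$, so the failure of (1) forces $\mathbb E_\rho[(1-u)e]>\varepsilon$. It follows that $b\ge\varepsilon^2/2$ and $a\ge\varepsilon^2/4$. The distributions $d'\propto ud$ and $\rho'\propto(1-u)\rho$ can therefore be sampled efficiently by rejection. With tolerance $\alpha=\alpha'\varepsilon^2/4$, they satisfy $\mathbb E_{d'}e\le\alpha'$ and $\mathbb E_{\rho'}e\ge\varepsilon$. With probability at least $1/(4m)$, Step 2 then gives
$$A(h)=b(\mathbb E_{\rho'}h-\mathbb E_{d'}h)+(b-a)\mathbb E_{d'}h\ge\frac{\varepsilon^2}{8m}-\gamma=\gamma.$$

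In each round, generate $O(m\log(1/(\gamma\delta)))$ such candidates and add the constant function 1. Discard a candidate if its rejection sampling exceeds a sufficiently large polynomial time limit. Estimate every $A(h)$ to within $\gamma/4$ using fresh samples. If some estimate has magnitude at least $3\gamma/4$, add $\pm\gamma h$ to $v$, with the sign of that estimate. Otherwise return $u$.

By (7), each update decreases $\Psi$ by at least $\gamma^2/4$. Since $\Psi\ge0$ and $\Psi(0)\le2$, there are at most $8/\gamma^2$ updates. By the claim and a union bound over rounds, the returned $u$ is an $\varepsilon$-penalty with probability $1-\delta$. ∎

### A.4 Proof of Proposition 4.3

Place a corridor in front of the test MDP. Its states are $(x,j)$ for $0\le j\le L$, where $(x,0)$ is the first state of the test. For $j\ge1$, go moves to $(x,j-1)$ and stop enters the absorbing state. Both use the dummy input and pay zero. Set $H=L+3$.

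With probability $f=1-\lambda$, the episode starts with $x\sim d$ and $j$ uniform. With probability $\lambda$, it starts with $x\sim\rho$ and $j=L$.

**Simulation.** Run the uniform policy with $\hat T$ in place of $T$. An episode of the second kind queries the model with probability at most $2^{-L}$. If $\mathbb E_d\,e\le\alpha$, the coupling in Lemma A.1 puts $n$ simulated episodes within $n(2\alpha+2^{-L})$ of real ones. Planner calls are answered by Lemma A.2.

**A covered comparator.** At $(x,L)$, let $\pi^*$ go with the conditional probability that the start was of the first kind. It always goes at $(x,j)$ for $j<L$, and acts uniformly elsewhere. Then $2J(\pi^*)\ge f\eta-\alpha$. The expected visit counts satisfy the following bounds.

| | Under $\pi^*$, at most | Under the uniform policy, at least |
|---|---|---|
| $((x,j),\text{go})$ | $fd(x)$ | $fd(x)/(2(L+1))$ |
| $((x,L),\text{stop})$ | $\lambda\rho(x)$ | $\lambda\rho(x)/2$ |
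| absorbing state | $H$ | $1$ |

The second state of the test inherits the ratio of $((x,0),\text{go})$. Hence $C^{\pi^*}\le2H$.

**The penalty.** Let $u(x)$ be the probability that the learned policy, started at $(x,L)$, stops before querying the model. This event can be sampled without $T$. Each test earns at most $\eta/2$ in expectation, so competing with $\pi^*$ gives
$$\frac{f\eta}{L+1}\,\mathbb E_du+\lambda\,\mathbb E_\rho[(1-u)\Delta]\le\lambda\eta+\alpha+4H\zeta .$$
Take $\lambda=\varepsilon/(4H)$, $\eta=\varepsilon^2/(2\kappa)$, $\zeta=\lambda\eta/(6H)$ and $\alpha\le\lambda\eta/3$. The right side is at most $2\lambda\eta$. Therefore $\mathbb E_du\le\varepsilon$ and $\mathbb E_\rho[(1-u)e^2]\le\varepsilon^2$.

The learner's sample size $n$ at failure probability $\delta/2$ is polynomial in $L$ and the other parameters. A logarithmic $L$ thus ensures $n2^{-L}\le\delta/4$. Requiring also $\alpha\le\delta/(8n)$ bounds the total failure probability by $\delta$. ∎

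### A.5 Proof of Proposition 4.4

**Step 1: Evaluation.** Returns lie in an interval of length $2H$. By Lemma A.1, the return of $\pi$ in $\hat M$ is at most $J(\pi)+2H^2\mathbb E_{\rho^\pi}e$. The penalty subtracts $2H^2\mathbb E_{\rho^\pi}u$, which proves the upper bound in (4).

Penalized returns lie in an interval of length at most $R=4H^2$. In the true MDP, the expected penalized return is at least $J(\pi)-2H^2C^\pi\mathbb E_du$. Passing to $\hat M$ loses at most $RHC^\pi\mathbb E_d\,e\le4H^2C^\pi\varepsilon$. This proves the lower bound. Its only requirement on $u$ is $\mathbb E_du\le\varepsilon$, so it holds for all policies simultaneously.

**Step 2: Regret.** Write $F_t=F_{u_t}$. Let $G_t$ be the planner's objective in round $t$, with maximizer $\pi_t^\circ$ and maximum $W_t$. Then $G_{t+1}=G_t+\nu F_t$.

Let $b_t$ be the total variation distance between the episode laws of $\pi_{t+1}^\circ$ and $\pi_t^\circ$ in $\hat M$. By (5) and Pinsker's inequality,
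$$W_{t+1}\le W_t-2b_t^2+\nu F_t(\pi_t^\circ)+\nu Rb_t\le W_t+\nu F_t(\pi_t^\circ)+\nu^2R^2/8 .$$
Also $W_1=H\log|\mathcal A|$, and $W_{K+1}\ge\nu\sum_tF_t(\pi)$ for every $\pi$. Summing over $t$ gives
$$\frac1K\sum_t\big(F_t(\pi)-F_t(\pi_t^\circ)\big)\le\frac{H\log|\mathcal A|}{\nu K}+\frac{\nu R^2}8\le R\varepsilon .$$

The planner has accuracy $\varepsilon^2$, so (5) and Pinsker's inequality also give $F_t(\pi_t)\ge F_t(\pi_t^\circ)-R\varepsilon$. Applying the upper bound in (4) to each $\pi_t$ and the lower bound to $\pi$, we obtain
$$J(\pi)-\frac1K\sum_tJ(\pi_t)\le6H^2C^\pi\varepsilon+2R\varepsilon+2H^2\varepsilon\le16H^2C^\pi\varepsilon.\qquad∎$$

### A.6 Proof of Theorem 1

Assume (a). Algorithm 1 with $\varepsilon=\zeta/(16H^2)$ gives (d), allowing failure probability $\delta/(K+1)$ for the fit and for each oracle call.

For (f), fit $\hat T$ as in Algorithm 1 and obtain an $\varepsilon$-penalty $u$ for $(d,\rho^\pi)$. Estimate $F_u(\pi)$ to within $H^2\varepsilon$ by rollouts, and subtract $3H^2\varepsilon$. By (4), the result lies between $J(\pi)-10H^2C^\pi\varepsilon$ and $J(\pi)$.

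Statement (d) trivially implies (e). Since $C^{\pi_\beta}=1$, (f) implies (c), and (d) implies (b) with the planner of Lemma A.2. Propositions 4.1, 4.2 and 4.3 show that each of (b), (c) and (e) implies (a). ∎

## B Proofs from Section 5

We use a standard consequence of symmetrization and contraction [2]. Suppose an objective is a sum of at most two expected losses, each $L$-Lipschitz in a single prediction $g(x)$. Over a class of complexity $k$, its empirical optimizer on $n$ fresh samples per loss has expected suboptimality $O(L\sqrt{k/n})$. By Markov's inequality, $k\cdot\mathrm{poly}(L,1/\tau,1/\delta)$ samples therefore give a $\tau$-optimizer with probability $1-\delta$. A bar denotes clipping to $[-1,1]$.

### B.1 Constructing a Penalty

The following is a real-valued version of the Rejectron algorithm [12].

**Lemma B.1.** Let $\mathcal F$ be a class of nonnegative functions of complexity $k$, and let $m=\lceil3/\varepsilon^2\rceil$. Suppose some $q^*\in\mathcal F$ satisfies $q^*\ge e^2$ and $\mathbb E_dq^*\le m^{-2}$. Then, with probability $1-\delta$, an $\varepsilon$-penalty can be found from $k\cdot\mathrm{poly}(1/\varepsilon,1/\delta)$ samples by maximizing $m$ empirical objectives over $\mathcal F$, each concave in $q$.

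*Proof.* Start from $u_0=0$. Let $q_t$ be a $(1/m)$-maximizer of
$$\mathbb E_\rho[(1-u_t)\min(q,1)]-m\,\mathbb E_dq,$$
and set $u_{t+1}=u_t+(1-u_t)\min(q_t,1)$. The functions $u_t$ increase with $t$ and stay in $[0,1]$. Comparing $q_t$ with $q^*$ shows that each round increases $\mathbb E_\rho u_t-m\,\mathbb E_du_t$ by at least $\mathbb E_\rho[(1-u_m)e^2]-2/m$. Summing over the $m$ rounds and using $\mathbb E_\rho u_m\le1$ gives
$$\mathbb E_du_m+\mathbb E_\rho[(1-u_m)e^2]\le3/m\le\varepsilon^2.\qquad∎$$

### B.2 Proof of Proposition 5.1

Let $g^*$ be the true mean. The loss $\int_0^{g(x)}(\bar t-y)\,dt$ is convex and 2-Lipschitz in $g(x)$. Its excess risk at $x$ is
$$\int_{g^*(x)}^{g(x)}(\bar t-g^*(x))\,dt\ge\tfrac12\big(\bar g(x)-g^*(x)\big)^2 .$$
One convex fit on $k\cdot\mathrm{poly}(1/\alpha,1/\delta)$ samples, followed by clipping, thus gives $\hat g$ with $\mathbb E_d(\hat g-g^*)^2\le\alpha^2$.

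(i) The class $\{(\bar g-\hat g)^2/4:g\in\mathcal G\}$ contains $e^2$ and has complexity $O(k)$ by contraction. Use Lemma B.1 as the oracle in Algorithm 1, and plan by exact backward induction.

(ii) Let $r_g(s,a)$ be the expected reward when the outcome has mean $g(x)$, where $x=\phi(s,a)$, extended affinely to all real values of $g(x)$. It is 1-Lipschitz in $g(x)$. Write $J_g(\pi)=\mathbb E_{\mu_0,\pi}r_g$ and $\Lambda=2/\zeta$.

For $t=1,\dots,K$, let $\pi_t(\cdot\mid s)$ be the exponential-weights distribution for the rewards $r_{\bar g_1}(s,\cdot),\dots,r_{\bar g_{t-1}}(s,\cdot)$. Use one convex fit to obtain a $\tau$-minimizer $g_t$ of
$$J_g(\pi_t)+\mathbb E_{\mu_0,\pi_t}(|g\circ\phi|-1)_++\Lambda\,\mathbb E_d|g-\hat g| .$$
Clipping does not increase this objective. Comparison with $g^*$ therefore gives
$$J_{\bar g_t}(\pi_t)+\Lambda\,\mathbb E_d|\bar g_t-\hat g|\le J(\pi_t)+\Lambda\alpha+\tau .$$
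If $C^\pi\le\Lambda$, a change of measure gives
$$J(\pi)\le J_{\bar g_t}(\pi)+\Lambda\,\mathbb E_d|\bar g_t-\hat g|+\Lambda\alpha .$$
Combine these inequalities and apply the regret bound of exponential weights at each state:
$$J(\pi)-\frac1K\sum_tJ(\pi_t)\le\sqrt{2\log|\mathcal A|/K}+2\Lambda\alpha+\tau .$$
Polynomial choices of $K$, $1/\alpha$ and $1/\tau$ make this at most $\zeta$, and we return the mixture of the $\pi_t$. If $C^\pi>\Lambda$, the required bound is trivial because $C^\pi\zeta>2$. ∎

### B.3 Proof of Theorem 2

As in lower bounds for estimating diameters [7], we hide one long vector in a convex body.

**The classes.** Let $N=2^k$ and $\mathcal K=\{g\in\mathbb R^N:\|g\|_\infty\le1,\ \|g\|_2\le\sqrt k\}$. Draw $\xi\in\{-1,0,1\}^N$ with independent coordinates, equal to 0 with probability $1/2$ and to each sign with probability $1/4$. Define
$$\mathcal G_\xi=\tfrac12\,\mathrm{conv}(\mathcal K\cup\{\xi\}).$$
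By Cauchy–Schwarz, $\mathcal K$ has complexity $k$. The Rademacher average of $\mathcal G_\xi$ is therefore at most $(\sqrt k+1)/(2\sqrt n)\le\sqrt{k/n}$.

**The MDP.** The true mean is $\xi/2$. Use the test MDP with a uniform initial state, $\hat T$ a fair coin, and $\eta=1/32$. Then $\Delta=\xi^2/16$. Going is worth $1/64$ at the zeros of $\xi$ and $-1/64$ elsewhere. The behavior policy goes exactly at the zeros, so $\mathbb EJ(\pi_\beta)=1/128$.

**An idealized run.** Fix a rule that answers each query with a minimizer $g_0$ over $\mathcal K/2$. Under this rule, the learner's run depends on $\xi$ only through which logged initial states are zeros. Conditionally on the run, going at any other input has expected value zero. Thus $\mathbb EJ(\hat\pi)\le n/(64N)\le1/512$. The signs of the nonzero coordinates of $\xi$ are also independent of the run.

**The idealized answers are correct.** Consider one query in this run. By optimality of $g_0$, the loss has a subgradient $a$ at $g_0$ with $\langle a,g_0\rangle=-\|a\|_*/2$, where
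$$\|a\|_*=\max_{g\in\mathcal K}\langle a,g\rangle=\min_{a=a'+a''}\big(\|a'\|_1+\sqrt k\,\|a''\|_2\big).$$
The second equality is the formula for the support function of an intersection. Fix a minimizing decomposition. We always have $\langle a',\xi\rangle\ge-\|a'\|_1$. As in [19], Hoeffding's inequality over the signs gives
$$\Pr\big[\langle a,\xi\rangle<-\|a\|_*\big]\le\Pr\big[\langle a'',\xi\rangle<-\sqrt k\,\|a''\|_2\big]\le\exp(-k/2).$$
Outside this event, $\langle a,g-g_0\rangle\ge0$ for all $g\in\mathcal G_\xi$. Hence $g_0$ is an exact minimizer over $\mathcal G_\xi$.

Let the actual fitting routine return $g_0$ whenever it is an exact minimizer over $\mathcal G_\xi$, and any minimizer otherwise. By a union bound, the actual and idealized runs differ with probability at most $1/16$. Any two policies differ in value by at most $1/32$. The actual run therefore has $\mathbb EJ(\hat\pi)\le1/512+1/512$. The expected gap is at least $1/128-1/256=1/256$, and some $\xi$ attains this bound. ∎

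### B.4 Proof of Theorem 3

**Upper bounds.** The class has complexity $2B^2\log(2D)$. The fits in Proposition 5.1(ii) are convex programs of polynomial size, and approximate solutions suffice. This proves three entries of the table.

For the fourth, let $w$ be the true parameter. Constrained least squares has an $O(B)$-Lipschitz loss. With $B^4\log(2D)\cdot\mathrm{poly}(1/\alpha,1/\delta)$ samples, it gives $\hat w$ with $\mathbb E_d\langle\hat w-w,x\rangle^2\le\alpha$. Use its clipped prediction as $\hat T$. Following the relaxation in [8], let
$$\mathcal F=\Big\{x\mapsto x^\top Wx:\ W\succeq0,\ \textstyle\sum_{i,j}|W_{ij}|\le B^2\Big\}.$$
This class has complexity $2B^4\log(2D^2)$ and contains $q^*=\langle\hat w-w,x\rangle^2/4\ge e^2$. Each maximization in Lemma B.1 is a semidefinite program. Algorithm 1, with the planner of Lemma A.2, gives the claimed bound.

**Lower bound.** Suppose there is a learner with the stated sample size. Let $\ell=\log N$ and $D=N^6$. We detect a planted block with $m=\lceil\sqrt N/\ell\rceil$ rows, forming a set $I$, and $N^2$ columns, forming a set $S$. These sizes fall within the conjecture. Step 1 uses techniques from reductions to sparse PCA and submatrix detection [3, 6, 18].

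**Step 1: Producing inputs.** Let $\varphi_t$ be the density of $\mathcal N(t,1)$. Let $p_1$ be the density proportional to $\min(\varphi_{1/\ell},\frac32\varphi_0)$. Gaussian tail bounds show that its normalizing constant is $1-N^{-\omega(1)}$. Hence $p_1$ is within $N^{-\omega(1)}$ of $\varphi_{1/\ell}$, and $p_0=2\varphi_0-p_1$ is a density. Both can be sampled by rejection from $\varphi_0$.

Replace each matrix entry $b$ by an independent draw from $p_b$. Under the null, the result is a standard Gaussian matrix $Z$. Under the alternative, it is within total variation $o(1)$ of $\ell^{-1}\mathbf 1_I\mathbf 1_S^\top+Z$.

Multiply on the left by a uniformly random orthogonal matrix. The noise remains standard Gaussian and is independent of the rotation. The vector $\ell^{-1}\mathbf 1_I$ becomes uniform on the sphere of radius $\theta\sqrt N$, where
$$\theta=\ell^{-1}\sqrt{m/N}\sim N^{-1/4}\ell^{-3/2}.$$
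The first $j\le N/2$ coordinates of a uniform point on the sphere of radius $\sqrt N$ are within total variation $O(j/N)$ of independent standard Gaussians [9]. Keep $\lfloor N/\ell\rfloor$ rows and take entrywise signs. Up to total variation $o(1)$, the rows are now independent draws from the following distribution $\rho$.

- Under the null, $\rho$ is uniform on $\{\pm1\}^D$.
- Under the alternative, given $S$, first draw $z\sim\mathcal N(0,1)$. The coordinates are then independent, with mean $2\Phi(\theta z)-1$ on $S$ and mean zero elsewhere. Here $\Phi$ is the Gaussian distribution function.

**Step 2: The model.** Let $d$ be uniform on $\{\pm1\}^D$, let $\hat T$ be a fair coin, and put $B=1/(\theta\ell)\sim N^{1/4}\ell^{1/2}$. Take $w=0$ under the null and $w=BN^{-2}\mathbf 1_S$ under the alternative.

Under the alternative, for $x\sim\rho$, the conditional mean of $\langle w,x\rangle$ given $z$ is $B(2\Phi(\theta z)-1)$. Its absolute value is at most $\sqrt{2/\pi}\,|z|/\ell$, and its second moment is $(2/\pi+o(1))\ell^{-2}$. By Hoeffding's inequality, deviations larger than $B\ell/N=o(1)$ from this mean have probability $N^{-\omega(1)}$. The same deviation bound holds under $d$, where the mean is zero.

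So $|\langle w,x\rangle|\le1$ except with probability $N^{-\omega(1)}$ under both distributions. In the analysis we condition both on this event. This changes the law of all samples by $o(1)$ and makes $w$ a valid model. Now $\Delta=\langle w,x\rangle^2/4$, and for large $N$,
$$\mathbb E_d\Delta=O(B^2/N^2)=o(1/N),\qquad\mathbb E_\rho\Delta\ge\frac1{8\ell^2}.$$

**Step 3: The test.** Run the learner on simulated episodes of $M(d,\rho,1-\lambda,\eta)$, with
$$\lambda=\eta=\ell^{-3},\qquad\zeta=\lambda\eta/3,\qquad\delta=1/\ell .$$
The simulation does not use $w$. The learner needs $n=N^{1-c/4}\,\mathrm{polylog}\,N$ episodes, so half of the rows suffice for the draws from $\rho$.

The KL divergence from a true outcome at $x$ to a fair coin is at most $\langle w,x\rangle^2$. Only inputs from $d$ are queried, so the divergence from real to simulated data is at most $8n\,\mathbb E_d\Delta=o(1)$. Thus (6) holds for the learner's stopping probability $u$ with probability $1-o(1)$ under either hypothesis.

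Under the null, $\rho=d$, so $\mathbb E_\rho u\le4\ell^{-3}$. Under the alternative,
$$\mathbb E_\rho u\ge\mathbb E_\rho[u\Delta]\ge\frac1{8\ell^2}-\frac2{\ell^3}.$$
Estimating $\mathbb E_\rho u$ on the unused rows distinguishes these cases in polynomial time with error $o(1)$. This contradicts the conjecture. ∎
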